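\documentclass[10pt]{article}
\usepackage{amssymb, amsmath}

\newtheorem{theorem}{\bf Theorem}[section]
\newtheorem{proposition}[theorem]{\bf Proposition}
\newtheorem{definition}[theorem]{\bf Definition}
\newtheorem{corollary}[theorem]{\bf Corollary}
\newtheorem{remark}[theorem]{\bf Remark}
\newtheorem{lemma}[theorem]{\bf Lemma}

\newcommand{\mat}[1]{\begin{bmatrix} #1 \end{bmatrix}}
\def\R{{\mathbb R}}
\def\C{{\mathbb C}}
\def\K{{\mathbb K}}
\def\J{{\mathbb J}}
\def\L{{\mathbb L}}
\def\S{{\mathbb S}}
\def\A{{\mathbb A}}
\def\F{{\mathcal F}}
\def\cN{{\mathcal N}}
\def\cU{{\mathcal U}}
\def\cV{{\mathcal V}}
\def\tr{\mathrm{Tr}}
\def\re{\mathsf{Re}\,}
\def\im{\mathsf{Im}\,}
\def\diag{\mathrm{diag}}
\def\sym{\mathsf{sym}}
\def\sksym{\mathsf{skew\mbox{-}sym}}
\def\herm{\mathsf{Herm}}
\def\skherm{\mathsf{skew\mbox{-}Herm}}
\def\pf{\noindent{\bf Proof: }}
\def\eop{$\blacksquare$\vskip 2ex}

\begin{document}

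\title{\sc Structures for which the spectral-norm inverse least-squares problem reduces to vectors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\small \noindent{\bf Abstract.} Let $\S$ be a real-linear space of matrices. The optimal residual $\min_{A\in\S}\|AX-B\|_2$ is at least the largest of the residuals $\min_{A\in\S}\|AXv-Bv\|_2$ over unit vectors $v$. We determine all spaces $\S$ for which equality holds for every $X$ and $B$. Over $\C$ they are, up to equivalence, the block upper triangular spaces with unconstrained blocks above the diagonal and independent diagonal blocks of four kinds: all Hermitian matrices, all skew-symmetric matrices, a space of real dimension at most two, or a space with a single row or column. We obtain the corresponding list over $\R$. The same lists give all structures of a matrix variable that can be eliminated from every strict linear matrix inequality by a test on single vectors, as in the Kalman--Yakubovich--Popov lemma. We also give a one-parameter formula for the optimal residual for the Jordan and Lie algebras of every unitary orthosymmetric scalar product.}

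\vskip 2ex\noindent{\bf Keywords.} Structured matrices, structured inverse least-squares, Jordan and Lie algebras, spectral norm, Kalman--Yakubovich--Popov lemma, rank-one generated cones.

\vskip 2ex\noindent{\bf AMS subject classification:} 15A24, 15A60, 65F35, 47L05, 90C22.

\section{Introduction}

Let $\K=\R$ or $\C$, and let $\S\subset\K^{m\times n}$ be a real-linear space, which we call a {\em structure}. For $X\in\K^{n\times p}$ and $B\in\K^{m\times p}$, the structured inverse least-squares problem asks for an $A\in\S$ that makes $AX-B$ as small as possible. When $\S$ is the Jordan or Lie algebra of a unitary orthosymmetric scalar product, the equation $AX=B$ was solved by Mackey, Mackey and Tisseur~\cite{MMT} for vectors and by Adhikari and Alam~\cite{AA1} for matrices. Adhikari and Alam~\cite{AA2} then solved the least-squares problem with the residual in the Frobenius norm. Their method splits the residual into independent scalar problems, which is not possible in the spectral norm. The spectral-norm problem can be treated numerically by conic optimization~\cite{FT}, but that does not show which structures admit an exact theory.

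For $p=1$ the two norms agree, and the problem is an ordinary linear least-squares problem whatever $\S$ may be. Each unit vector $v$ produces such a problem, with data $(Xv,Bv)$, and its residual is a lower bound for that of the matrix problem. We ask when these bounds are sharp.

\vskip 2ex
\noindent{\sc Problem-I.} {\bf (Reduction to vectors)} Set
$$\rho_2^{\S}(X,B):=\min_{A\in\S}\|AX-B\|_2,\qquad
\lambda^{\S}(X,B):=\max_{v\in\K^p,\ \|v\|_2=1}\ \min_{A\in\S}\|AXv-Bv\|_2 .$$
Call $\S$ {\em local} if $\rho_2^{\S}(X,B)=\lambda^{\S}(X,B)$ for all $p\geq1$, $X\in\K^{n\times p}$ and $B\in\K^{m\times p}$. Determine all local structures.
\vskip 2ex

Several classical theorems say, in different languages, that a particular structure is local (Theorem~\ref{equiv} provides the translation).
\begin{itemize}
\item For one unconstrained block, we have the dilation theorem of Parrott~\cite{Par} and Davis, Kahan and Weinberger~\cite{DKW}, on which the spectral-norm results of~\cite{AA1,AA2} rest, and the projection lemma of control theory~\cite{GA}.
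\item For block triangular matrices, we have Arveson's distance formula~\cite{Arv}.
\item For spaces of real dimension one, or two over $\C$, we have the equality form of the S-lemma~\cite{PT}.
\item For Hermitian matrices, we have the Kalman--Yakubovich--Popov (KYP) lemma~\cite{Ran}.
\item For real skew-symmetric matrices, we have Terpstra's theorem on biquadratic forms~\cite{Ter}.
\end{itemize}

Our main result, Theorem~\ref{main}, solves {\sc Problem-I} over both fields and in all dimensions. Add to this list the complex skew-symmetric matrices and the spaces with one row or one column. Then every local structure is obtained from the list by block triangular composition and multiplication by fixed nonsingular matrices. In particular, suppose that a local structure is indecomposable, has at least two rows and two columns, and has real dimension greater than $\dim_\R\K$. Then it is equivalent to the space of all Hermitian matrices or of all skew-symmetric matrices. Thus Jordan and Lie algebras are forced by a least-squares property that mentions no symmetry. Equivalently, Theorem~\ref{main} lists all strict elimination lemmas of KYP type for one linearly structured matrix variable. In Theorem~\ref{formula} we also evaluate $\rho_2^{\S}(X,B)$ for all the algebras considered in~\cite{AA2}, including those that are not local.

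The new part of Theorem~\ref{main} is that the list is complete. The locality of its members is proved by known arguments, notably Rantzer's~\cite{Ran}. The link between such statements and rank-one decompositions is also known~\cite{IMF}. The closest earlier classification is that of Blekherman, Sinn and Velasco~\cite{BSV}. They relate rank-one generated cones of {\em real symmetric} matrices to the $2$-regular varieties described in~\cite{EGHP}, which offers a different route to the case $\K=\R$; see also~\cite{AKW,Hil}. Their theory does not apply to the Hermitian cones that occur for $\K=\C$, and we know of no earlier classification in that case. In operator theory, equality for the single matrix $X=I$ is called $1$-hyperreflexivity. Davidson and Levene~\cite{DL} classify it for bimodules over the diagonal matrices, whereas we assume only real linearity. Our proof uses an identity for $2$-by-$2$ compressions and elementary real algebraic geometry.

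\vskip 2ex
\noindent{\bf Notation.} We write $X^T$, $X^H$, $\bar X$ and $X^\dagger$ for the transpose, conjugate transpose, conjugate and Moore--Penrose inverse of $X$. The norm $\|\cdot\|_2$ is the Euclidean norm of a vector and the spectral norm of a matrix. We write $H\succ0$ if $H$ is positive definite. Throughout, $\dim$ means {\em real} dimension, and $d:=\dim\K\in\{1,2\}$.

\section{Structured matrices}

We denote by $\sym$, $\sksym$, $\herm$ and $\skherm$ the spaces of all symmetric, skew-symmetric, Hermitian and skew-Hermitian matrices of a given order. The last two are used only for $\K=\C$.

Let $*\in\{T,H\}$, with $*=T$ if $\K=\R$, and let $M\in\K^{n\times n}$ be unitary with $M^*=\pm M$. The Jordan and Lie algebras of the scalar product $y^*Mx$ are
$$\J:=\{A: M^{-1}A^*M=A\},\qquad \L:=\{A: M^{-1}A^*M=-A\}.$$
For $\S\in\{\J,\L\}$ there is a sign $\epsilon=\pm1$ such that
\begin{equation}\label{proto} M\S=\{A\in\K^{n\times n}: A^*=\epsilon A\}.\end{equation}

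For matrices $P$ and $Q$ of compatible sizes, we call $P^T\S Q$ a {\em compression} of $\S$. It is {\em equivalent} to $\S$ if $P$ and $Q$ are square and nonsingular. Given structures $\S_j\subset\K^{m_j\times n_j}$, their {\em triangular sum} is the structure
\begin{equation}\label{tri}
\left\{\mat{A_{11}&\cdots&A_{1k}\\ &\ddots&\vdots\\ 0&&A_{kk}} :\ A_{jj}\in\S_j,\ \ A_{ij}\in\K^{m_i\times n_j}\mbox{ for } i<j\right\}.
\end{equation}
We allow $m_j=0$ or $n_j=0$. For instance, $\K^{m\times n}$ is the triangular sum of the zero spaces of sizes $m\times0$ and $0\times n$.

\begin{definition}\label{basic} The {\em basic} structures are the following.
\begin{enumerate}
\item[(B1)] Any structure of dimension at most $d$.
\item[(B2)] Any structure whose matrices have one row or one column.
\item[(B3)] The space $\sksym$.
\item[(B4)] The space $\herm$, when $\K=\C$.
\end{enumerate}
\end{definition}

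A pair $(u,v)\in\K^m\times\K^n$ is a {\em null pair} of $\S$ if $\re u^TAv=0$ for all $A\in\S$.

\section{Structured inverse least-squares problem in the spectral norm}

The solution of {\sc Problem-I} is as follows.

\begin{theorem}\label{main}
A real-linear space $\S\subset\K^{m\times n}$ is local if and only if it is equivalent to a triangular sum of basic structures.
\end{theorem}

We prove sufficiency in this section and necessity in Section~4. Both parts use the following reformulation.

\begin{theorem}\label{equiv}
For a structure $\S\subset\K^{m\times n}$ the following are equivalent.
\begin{enumerate}
\item[(a)] $\S$ is local.
\item[(b)] Whenever $r\ge1$ and $P\in\K^{m\times r}$, $Q\in\K^{n\times r}$ satisfy $\re\tr(P^TAQ)=0$ for all $A\in\S$, there is a nonzero $w\in\K^r$ such that $(P\bar w,Qw)$ is a null pair.
\item[(c)] For all $N$, $E\in\K^{m\times N}$, $F\in\K^{n\times N}$ and $H=H^H\in\K^{N\times N}$, the inequality
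$$H+E^HAF+F^HA^HE\succ0$$
has a solution $A\in\S$ if and only if $z^HHz>0$ for every nonzero $z\in\K^N$ such that $\re (Ez)^HA(Fz)=0$ for all $A\in\S$.
\end{enumerate}
\end{theorem}

\pf (a)$\Rightarrow$(b). If $P\bar w=0$ for some $w\neq0$, we are done. Otherwise $G:=P^T\bar P\succ0$. Put $B:=\bar PG^{-1/2}$ and $X:=QG^{-1/2}$. Then $B^HB=I$, and for $A\in\S$,
$$\tr\, G=\re\tr\big(GB^H(B-AX)\big)\le\|B-AX\|_2\,\tr\, G .$$
Hence $\rho_2^{\S}(X,B)=1$. The maximum defining $\lambda^{\S}(X,B)$ is attained, since an infimum of continuous functions is upper semicontinuous. So there is a unit vector $v$ for which the distance from $Bv$ to $\S Xv$ is $1=\|Bv\|_2$. This means that $\re v^HB^HAXv=0$ for all $A\in\S$. Take $w:=G^{-1/2}v$.

(b)$\Rightarrow$(c). Normalize $w$ in (b) and complete it to a unitary matrix $[w\ \,W_1]$. Then $(P\overline{W}_1,QW_1)$ again satisfies the trace condition. By induction,
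\begin{equation}\label{onb}
\mbox{there is an orthonormal basis $w_1,\dots,w_r$ with every $(P\bar w_j,Qw_j)$ null.}
\end{equation}
The condition on $z$ in (c) is clearly necessary. Suppose that the inequality has no solution. Separating an affine space from the positive definite cone gives a matrix $Z=WW^H\ne0$ with $\tr(HZ)\le0$ and $\re\tr(W^HE^HAFW)=0$ for all $A\in\S$. Apply (\ref{onb}) to $P=\overline{EW}$ and $Q=FW$, and put $z_j:=Ww_j$. Then $\re(Ez_j)^HA(Fz_j)=0$ for all $A\in\S$, and $\sum_jz_jz_j^H=Z$. So some nonzero $z_j$ has $z_j^HHz_j\le0$.

(c)$\Rightarrow$(a). Let $\rho>\lambda:=\lambda^{\S}(X,B)$, and take
$$H:=\mat{\rho I&-B\\-B^H&\rho I},\qquad E:=[I\ \ 0],\qquad F:=[0\ \ X].$$
The inequality in (c) then says that $\|AX-B\|_2<\rho$. Let $z\ne0$ have components $u,v$ with $\re u^HAXv=0$ for all $A\in\S$. Then $\re u^HBv=\re u^H(Bv-AXv)$ for all $A\in\S$, so $\re u^HBv\le\lambda\|u\|_2\|v\|_2$ and $z^HHz>0$. Thus $\rho_2^{\S}(X,B)<\rho$, and we let $\rho$ decrease to $\lambda$. \eop

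For $\S=\herm$, statement (c) is the strict KYP lemma. For $\S=\K^{m\times n}$ it is the projection lemma.

\begin{corollary}\label{hered}
Let $\S$ be local. Then $\S^T$ and all compressions of $\S$ are local, and
\begin{equation}\label{refl}
\S=\{A\in\K^{m\times n}:\ \re u^TAv=0\mbox{ for every null pair $(u,v)$ of }\S\}.
\end{equation}
\end{corollary}

\pf Property (b) passes to transposes and compressions. Every real-linear functional on $\K^{m\times n}$ has the form $A\mapsto\re\tr(P^TAQ)$. If it annihilates $\S$, then by (\ref{onb}) it is a sum of functionals $A\mapsto\re u^TAv$ with $(u,v)$ null. This gives (\ref{refl}). \eop

Together with Corollary~\ref{hered}, the next result proves sufficiency in Theorem~\ref{main}.

\begin{proposition}\label{suff}
Basic structures are local, and triangular sums of local structures are local.
\end{proposition}

\pf We verify (b). For a basic structure we may assume that $P$ and $Q$ have full column rank, since a kernel vector of either one supplies $w$. In case (B2) this forces $r=1$, and $w=1$ will do.

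In case (B1), the Hermitian parts of the matrices $P^TAQ$ are spanned by $d$ traceless Hermitian matrices. For $d=1$, a traceless quadratic form has a nontrivial zero. For $d=2$, call the matrices $H_1$ and $H_2$. The numerical range of $H_1+iH_2$ is convex by the Toeplitz--Hausdorff theorem, so it contains $\tr(H_1+iH_2)/r=0$.

In case (B3), the trace condition says that $QP^T=PQ^T$. Hence $Q=PK$ with $K=K^T$. By the Takagi factorization, or the spectral theorem if $\K=\R$, there is $w\ne0$ with $Kw=\sigma\bar w$ for a scalar $\sigma$. Then $Qw=\sigma P\bar w$, and $(P\bar w,Qw)$ is null.

In case (B4), it says that $Q\bar P^H+\bar PQ^H=0$. Hence $Q=\bar PK$ with $K=-K^H$. An eigenvector $w$ of $K$ gives $Qw=i\sigma\bar Pw$ with $\sigma$ real, and again $(P\bar w,Qw)$ is null.

Finally, it suffices to consider (\ref{tri}) with $k=2$. Partition $P$ and $Q$ conformably into row blocks $P_1,P_2$ and $Q_1,Q_2$. The trace condition says that $Q_2P_1^T=0$ and that $(P_j,Q_j)$ satisfies the trace condition for $\S_j$. If $Q_2$ is injective, then $P_1=0$, and the vector $w$ supplied by $\S_2$ works. Otherwise let the columns of $W$ be an orthonormal basis of $\ker Q_2$. Since $WW^HP_1^T=P_1^T$, the pair $(P_1\overline W,Q_1W)$ satisfies the trace condition for $\S_1$. If $w_1$ is the vector supplied by $\S_1$, then $w:=Ww_1$ works, because $Q_2w=0$. \eop

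We can now evaluate the optimal residual for Jordan and Lie algebras.

\begin{theorem}\label{formula}
Let $\S\in\{\J,\L\}$, with $M$, $*$ and $\epsilon$ as in (\ref{proto}), and let $X,B\in\K^{n\times p}$. Put
$$C:=X^*(MB)-\epsilon(MB)^*X,\qquad G_\omega:=(X^HX+\omega^2I)^{-1/2}.$$
Then
\begin{equation}\label{rho}
\rho_2^{\S}(X,B)=\max\Big\{\|B(I-X^\dagger X)\|_2,\ \ \sup_{\omega>0}\ \omega\,\|G_\omega^*\,C\,G_\omega\|_2\Big\}.
\end{equation}
Further, for $n\geq2$, the algebra $\S$ is local if and only if $M\S\ne\sym$.
\end{theorem}

\pf As $M$ is unitary, we may replace $(\S,B)$ by $(M\S,MB)$.

Suppose that $\S=\herm$. For $x\neq0$, the space $\S x$ is the real hyperplane $\{y:\im x^Hy=0\}$. Its distance from $b$ is $|\im x^Hb|/\|x\|_2$, as found in~\cite{AA2}. By Proposition~\ref{suff}, $\rho_2^{\S}(X,B)$ is therefore the larger of $\|B(I-X^\dagger X)\|_2$, which accounts for $Xv=0$, and
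$$\sup_{Xv\ne0}\frac{|v^HCv|}{2\|Xv\|_2\|v\|_2}=\sup_{\omega>0}\ \sup_{v\ne0}\frac{\omega\,|v^HCv|}{\|Xv\|_2^2+\omega^2\|v\|_2^2}.$$
Since $C$ is skew-Hermitian, the inner supremum equals $\omega\|G_\omega CG_\omega\|_2$. The case $\S=\skherm$ follows on replacing $B$ by $iB$.

Next, suppose that $*=T$, and set
$$\widehat X:=\mat{\bar X&0\\0&X},\qquad \widehat B:=\mat{0&B\\ \epsilon\bar B&0}.$$
For $A\in\S$, the Hermitian matrix $\mat{0&A\\A^H&0}$ has residual norm $\|AX-B\|_2$ for these data. Conversely, let a Hermitian matrix with upper right block $A_2$ have residual norm $\rho$. The off-diagonal blocks of its residual give $\|A_2X-B\|_2\le\rho$ and $\|\epsilon A_2^TX-B\|_2\le\rho$. So $(A_2+\epsilon A_2^T)/2$, or its real part if $\K=\R$, lies in $\S$ and has residual norm at most $\rho$. Thus $\rho_2^{\S}(X,B)=\rho_2^{\herm}(\widehat X,\widehat B)$. The matrices $C$ and $G_\omega$ for $(\widehat X,\widehat B)$ are $\mat{0&C\\-C^H&0}$ and $\diag(G_\omega^T,G_\omega)$, and (\ref{rho}) follows.

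Finally, $\sym\cdot x=\K^n$ for every $x\ne0$. Hence $\lambda^{\sym}(I,B)=0<\rho_2^{\sym}(I,B)$ when $B\ne B^T$. The other three classes are local by Proposition~\ref{suff} and Corollary~\ref{hered}. \eop

\begin{remark}\rm
Let $A\in\S$ and let $X$ be an approximate solution of $AX=B$. The structured backward error
$$\min\{\|[E\ \ F]\|_2:\ E\in\S,\ (A+E)X=B+F\}$$
equals $\rho_2^{\S}([I\ \ X],[0\ \ B-AX])$. For $\S\in\{\J,\L\}$ it is therefore given by (\ref{rho}), for any number of right-hand sides.
\end{remark}

\section{Classification of local structures}

We now prove necessity in Theorem~\ref{main}. We first find the relations that locality imposes on two null pairs. These relations either split $\S$ as a triangular sum or make its null pairs move in large smooth families. We then identify those families.

Throughout this section $\S$ is local and $\S'$ is its real dual space. Let $\{u,v\}$ denote the real-linear map $\S\to\K$, $A\mapsto u^TAv$. It depends $\K$-bilinearly on $(u,v)$. Put
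$$\pi(u,v):=\{\re(x\{u,v\}):x\in\K\}\subset\S'.$$
This space has dimension at most $d$, and it is unchanged when $u$ or $v$ is multiplied by a nonzero scalar. If $u$ and $v$ run through spanning sets of $\K^m$ and $\K^n$, then the spaces $\pi(u,v)$ span $\S'$.

For two null pairs $a=(u,v)$ and $a'=(u',v')$ we write
\begin{equation}\label{corner}
\mat{\{u,v\}&\{u,v'\}\\ \{u',v\}&\{u',v'\}}=\mat{i\alpha&\beta\\ \gamma&i\alpha'},
\end{equation}
where $\alpha,\alpha'\in\S'$, and $\alpha=\alpha'=0$ if $\K=\R$. We set
$$\Pi(a,a'):=\pi(u,v)+\pi(u,v')+\pi(u',v)+\pi(u',v').$$
Its dimension is that of the compression $[u\ \,u']^T\S\,[v\ \,v']$.

\subsection{Two null pairs}

\begin{lemma}\label{two}
For any two null pairs $a,a'$, at least one of the following holds.
\begin{enumerate}
\item[(i)] $\beta=0$ or $\gamma=0$.
\item[(ii)] $\dim\Pi(a,a')\le d$.
\item[(iii)] $\K=\C$, $\dim\pi(u,v')=2$, and $\gamma=c\bar\beta$ for a real number $c\ne0$.
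\end{enumerate}
\end{lemma}

\pf For $x\in\K$, $s>0$ and $t\in\R$, put $W:=\mat{1&sx\\0&s}$. Consider the compression
$$Y:=W^{-1}\mat{i\alpha&t\beta\\ \gamma&it\alpha'}W
=\mat{i\alpha-x\gamma& s(t\beta+ix\delta-x^2\gamma)\\ \gamma/s& it\alpha'+x\gamma},\qquad\delta:=\alpha-t\alpha'.$$
Its trace has real part zero. By Theorem~\ref{equiv}(b), the forms $\re w^HY(A)w$, $A\in\S$, have a common zero $w\ne0$. So the Hermitian parts of the matrices $Y(A)$ do not fill the space of traceless Hermitian matrices. In other words, the map
\begin{equation}\label{notonto}
\big(\re(x\gamma),\ \ t\beta+ix\delta-x^2\gamma+s^{-2}\bar\gamma\big):\ \S\to\R\times\K
\end{equation}
is not onto. For $\K=\R$, the choice $x=t=1$ shows that $\beta$ and $\gamma$ are dependent, which is (ii).

Let $\K=\C$. We compute in the exterior algebra of the complexification of $\S'$. Put
$$\xi:=x\gamma+\bar x\bar\gamma,\qquad \eta:=\bar x\beta+x\bar\beta,\qquad \zeta:=t\beta+ix\delta+\tau\bar\gamma,$$
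where $\tau:=|x|^2+s^{-2}$. The second component of (\ref{notonto}) is $\zeta-x\xi$. Hence $\xi\wedge\zeta\wedge\bar\zeta=0$. Now
$$\zeta\wedge\bar\zeta=t^2\beta\wedge\bar\beta+t\tau(\beta\wedge\gamma+\bar\gamma\wedge\bar\beta)+\tau^2\bar\gamma\wedge\gamma+i\delta\wedge(t\eta+\tau\xi),$$
and therefore
$$t^2\,\xi\wedge\beta\wedge\bar\beta+t\tau\,\xi\wedge(\beta\wedge\gamma+\bar\gamma\wedge\bar\beta)+it\,\xi\wedge(\alpha-t\alpha')\wedge\eta=0 .$$
This holds on an open set of $(x,t,\tau)$, so it is a polynomial identity in $x,\bar x,t,\tau$. The terms of degree one and of degree two in $(x,\bar x)$ give, respectively,
\begin{equation}\label{wedge}
\gamma\wedge\beta\wedge\bar\beta=\beta\wedge\gamma\wedge\bar\gamma=0,\qquad
\alpha\wedge\xi\wedge\eta=\alpha'\wedge\xi\wedge\eta=0\ \mbox{ for all }x.
\end{equation}
By the first two equalities, if one of $\pi(u,v')$ and $\pi(u',v)$ is a plane, then it contains the other. So their sum always has dimension at most two. If $\xi\wedge\eta\ne0$ for some $x$, then this sum is spanned by $\xi$ and $\eta$. It then contains $\alpha$ and $\alpha'$ by (\ref{wedge}), and (ii) holds.

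Suppose that $\beta\ne0$ and that (ii) fails. Then $\xi\wedge\eta=0$ for all $x$. The coefficients of $x^2$ and $|x|^2$ give
\begin{equation}\label{multiple}
\gamma=c\bar\beta\ \mbox{ for some }c\in\C,\qquad (c-\bar c)\,\beta\wedge\bar\beta=0 .
\end{equation}
If $\beta\wedge\bar\beta\ne0$, then (i) or (iii) holds.

It remains to exclude $\beta\wedge\bar\beta=0$. In that case, replacing $(u,v)$ by a suitable $(e^{-i\theta}u,e^{i\theta}v)$, we may take $\beta$ to be real valued. As (ii) fails, $\alpha,\alpha',\beta$ are independent. Now $(u,v+iv')$ is a null pair. Using it in place of $a$ leaves $\beta$ and $\Pi$ unchanged, and it replaces $\gamma$ by $c\beta-\alpha'$. This is not a multiple of $\bar\beta=\beta$, which contradicts (\ref{multiple}) for the new pairs. \eop

The next result uses one null pair to deform another.

\begin{lemma}\label{move}
Let $a,a'$ be null pairs.
\begin{enumerate}
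\item[(a)] If $\gamma\ne0$, then there are null pairs $(u+xu',v+yv')$ with $x,y\in\K$ arbitrarily small and $y\ne0$.
\item[(b)] If $\dim\pi(u,v')=\dim\pi(u',v)=d$, then $\pi(u,v')=\pi(u',v)$. Moreover, there is a smooth function $x(y)$ with $x(0)=0$ such that $(u+x(y)u',v+yv')$ is null for all small $y\in\K$.
\end{enumerate}
\end{lemma}

\pf The pair $(u+xu',v+yv')$ is null if and only if
\begin{equation}\label{nulleq} \re(y\beta)+\re(x\gamma)+\re(ixy)\,\alpha'=0 .\end{equation}
If $\dim\pi(u,v')<d$, then (\ref{nulleq}) has arbitrarily small solutions with $x=0$ and $y\ne0$. So in both parts we may assume that $\dim\pi(u,v')=d$ and $\gamma\neq0$. Then (ii) or (iii) of Lemma~\ref{two} holds.

In case (iii), the two spaces in (b) coincide and $x=-\bar y/c$ solves (\ref{nulleq}).

In case (ii), $\Pi=\pi(u,v')$ and (\ref{nulleq}) is an equation in $\Pi$. For small $x$ it is a nonsingular real-linear system for $y$, whose solution tends to $0$ with $x$. The solution is nonzero when $\re(x\gamma)\ne0$, which proves (a). Under the hypothesis of (b) we also have $\Pi=\pi(u',v)$, and we can solve for $x$ in terms of $y$ instead. \eop

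\subsection{Triangular splitting}

We call $\S$ {\em reducible} if there are $\K$-subspaces $U_0\subset\K^m$ and $V_0\subset\K^n$, with $(U_0,V_0)$ different from $(\K^m,0)$ and $(0,\K^n)$, such that
\begin{enumerate}
\item[(R1)] $\{u,v\}=0$ for all $u\in U_0$ and $v\in V_0$;
\item[(R2)] every null pair $(u,v)$ has $u\in U_0$ or $v\in V_0$.
\end{enumerate}

\begin{lemma}\label{split}
If $\S$ is reducible, then it is equivalent to a triangular sum of two local structures $\S_j\subset\K^{m_j\times n_j}$ with $m_j+n_j<m+n$.
\end{lemma}

\pf Choose bases in which $U_0$ is spanned by the last basis vectors and $V_0$ by the first. By (R1), the matrices of $\S$ are $2$-by-$2$ block upper triangular. Let $\S_1$ and $\S_2$ be the spaces of their diagonal blocks. These are local, being compressions, and they are smaller by the restriction on $(U_0,V_0)$.

Let $A$ belong to the triangular sum of $\S_1$ and $\S_2$, and let $(u,v)$ be a null pair of $\S$. By (R2), $u^TAv$ depends on only one diagonal block of $A$. That block also occurs in a matrix of $\S$, so $\re u^TAv=0$. By (\ref{refl}), $A\in\S$. \eop

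\noindent{\bf Standing assumption.} Until the end of Proposition~\ref{prim}, we assume that $\S$ is local and not reducible, that $m,n\ge2$, and that $\dim\S>d$.

\vskip 2ex
These assumptions also hold for $\S^T$, so every statement below has a transposed version. Taking $(U_0,V_0)=(\K u,\K^n)$ or $(\K^m,\K v)$, we see that
\begin{equation}\label{nondeg} u^T\S=0\ \Rightarrow\ u=0,\qquad \S v=0\ \Rightarrow\ v=0.\end{equation}

\begin{lemma}\label{avoid}
Let $V_1$ be a proper $\K$-subspace of $\K^n$. Then the vectors $u$ of the null pairs $(u,v)$ with $v\notin V_1$ span $\K^m$.
\end{lemma}

\pf Let $U_0$ be their span. Let $V_0$ be the span of the vectors $v'$ of the null pairs $(u',v')$ with $u'\notin U_0$. Then $V_0\subset V_1$, and (R2) holds.

To prove (R1), take null pairs $(u,v)$ with $v\notin V_1$ and $(u',v')$ with $u'\notin U_0$. We must show that $\beta=0$. If $(x_1u+x_2u',y_1v+y_2v')$ is null and $y_1\ne0$, then its second vector lies outside $V_1$, so $x_2=0$. Thus $x_2y_1=0$ for every null pair $(x,y)$ of the compression (\ref{corner}). By (\ref{refl}), that compression contains $\K e_2e_1^T$. This rules out $\gamma=0$ and case (iii) of Lemma~\ref{two}. In case (ii) the compression equals $\K e_2e_1^T$. Hence $\beta=0$ in every case.

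Since $\S$ is not reducible and $V_0\ne\K^n$, we conclude that $U_0=\K^m$. \eop

\subsection{Families of null pairs}

Let $\cN$ be the semialgebraic set of null pairs with $u\ne0$ and $v\ne0$. It is nonempty by Lemma~\ref{avoid}. A {\em sheet} is a nonempty connected real-analytic submanifold of $\K^m\times\K^n$ that is a relatively open subset of $\cN$.

Every nonempty relatively open subset of $\cN$ contains a sheet. Indeed, $\cN$ is a finite disjoint union of analytic submanifolds such that the closure of each in $\cN$ adds only submanifolds of lower dimension from the same family \cite[Section 9.1]{BCR}. Take one of largest dimension among those that meet the open set. Near a point of the intersection, it coincides with $\cN$.

Fix a sheet $\F$, and let $\cU$ and $\cV$ be its projections to $\K^m$ and $\K^n$. A property of points of $\F^k$ is {\em generic} if it holds outside the zero set of a polynomial in the real coordinates that does not vanish identically on $\F^k$. By analyticity, finitely many generic properties hold together on a dense open set. The dimension of a sum of spaces $\pi(\cdot,\cdot)$ is the rank of a polynomial matrix, so it is generically equal to its maximum. If a property of $(a,a')$ is generic, then for generic $a$ it holds for generic $a'$.

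\begin{lemma}\label{span}
The sets $\cU$ and $\cV$ span $\K^m$ and $\K^n$.
\end{lemma}

\pf Suppose that the span $V_1$ of $\cV$ is proper. Let $(u,v)\in\F$, and let $(u',v')$ be a null pair with $v'\notin V_1$. All null pairs close to $(u,v)$ lie in $\F$, whereas $v+yv'\notin V_1$ for $y\ne0$. By Lemma~\ref{move}(a), $\{u',v\}=0$. Lemma~\ref{avoid} now gives $\S v=0$, contrary to (\ref{nondeg}). The statement for $\cU$ follows by transposition. \eop

Since a nonempty open subset of $\F$ contains a sheet, its projections also span.

\begin{lemma}\label{full}
For generic $(a,a')\in\F^2$ we have $\pi(u,v')=\pi(u',v)$, and this space has dimension $d$.
\end{lemma}

\pf By Lemma~\ref{span}, $\beta$ and $\gamma$ are generically nonzero. In view of Lemma~\ref{move}(b), we only have to exclude the possibility that $\K=\C$ and
$$\dim\pi(u,v)\le1\quad\mbox{for all }u\in\cU,\ v\in\cV.$$
Assume this. Then case (iii) of Lemma~\ref{two} does not occur on $\F^2$. So (ii) holds generically, and hence on all of $\F^2$.

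Let $(u_0,v)\in\F$ and $u\in\cU$. As $\dim\pi(u,v)\le1$, there is $x\ne0$ such that $(xu,v)$ is null. Consequently,
\begin{equation}\label{line} (u_0+txu,v)\in\F\quad\mbox{for small real }t.\end{equation}
Do the same with $(u_0',v')\in\F$ and $u'\in\cU$. Condition (ii) for $(u_0+txu,v)$ and $(u_0'+tx'u',v')$ is polynomial in $t$, so it holds for all real $t$. Dividing the first vectors by $t$ and letting $t\to\infty$, we obtain
\begin{equation}\label{four}
\dim\big(\pi(u,v)+\pi(u,v')+\pi(u',v)+\pi(u',v')\big)\le2
\end{equation}
for all $u,u'\in\cU$ and $v,v'\in\cV$.

Suppose that $\pi(u,v)+\pi(u,v')$ is a plane for some choice of these vectors, and that $\pi(u,v)+\pi(u',v)$ is a plane for some choice. Regard the four vectors as components of four independent points of $\F$. Then both sums are planes generically, and by (\ref{four}) they coincide and contain $\pi(u',v')$. Fix generic $u$ and $v$. The first plane does not depend on $u'$, and the second does not depend on $v'$. So one fixed plane contains $\pi(u',v')$ for generic $u'$ and $v'$. This gives $\dim\S\le2$, a contradiction.

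After transposing if necessary, we may therefore assume that $\sum_{v\in\cV}\pi(u,v)$ has dimension at most one for each $u\in\cU$. Since $\cV$ spans, this means that
$$u^TA=f_u(A)\,\ell_u^T\quad\mbox{for all }A\in\S,$$
where $f_u\in\S'$ and $\ell_u\in\C^n$ are nonzero by (\ref{nondeg}). The functionals $f_u$ span $\S'$.

If $f_{u_0}$ and $f_u$ are independent, then $(u_0+txu)^T\S$ contains $\ell_{u_0}^T$ and $tx\ell_u^T$. By (\ref{line}) this space has dimension one for small $t$, so $\ell_u\in\C\ell_{u_0}$. If $f_{u_0}$ and $f_u$ are dependent, we reach the same conclusion by comparing both with a third functional independent of them. Thus all the $\ell_u$ are multiples of one vector $\ell$. Then $\S v=0$ whenever $\ell^Tv=0$, which contradicts (\ref{nondeg}) because $n\ge2$. \eop

We next show that one vector of a generic null pair determines the other up to a scalar.

\begin{lemma}\label{rigid}
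The projection to $\K^n$ of any nonempty open subset of $\F$ has interior points. Further, for generic $(u,v)\in\F$, we have $\dim u^T\S>d$ and
\begin{equation}\label{unique} (\tilde u,v)\mbox{ is a null pair}\quad\Rightarrow\quad\tilde u\in\K u .\end{equation}
\end{lemma}

\pf Let $a=(u,v)$ be generic. For generic $a'$, the pairs $(u+x(y)u',v+yv')$ of Lemma~\ref{move}(b) lie in $\F$ when $y$ is small. So the projection to $\K^n$ of the tangent space of $\F$ at $a$ contains $\K v'$. These lines span $\K^n$. The projection is therefore a submersion at $a$, which proves the first assertion.

The space $\Pi_a:=\sum_{v'\in\K^n}\pi(u,v')$ has the same dimension as $u^T\S$. If this dimension were at most $d$ throughout $\F$, Lemma~\ref{full} would give $\Pi_a=\pi(u,v')=\pi(u',v)=\Pi_{a'}$ generically. Then $\S'=\Pi_a$, contrary to $\dim\S>d$. Hence $\dim u^T\S>d$ generically.

Now let $(\tilde u,v)$ be null. For generic $a'$ and small real $t$, Lemma~\ref{move}(b) applies to $(u+t\tilde u,v)$ and $a'$. It gives $\pi(u+t\tilde u,v')=\pi(u',v)=\pi(u,v')$, so $\pi(\tilde u,v')\subset\pi(u,v')$. By the first assertion, there is a nonempty open set $\Omega\subset\K^n$ such that
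\begin{equation}\label{impl} u^TAv'=0\ \Rightarrow\ \tilde u^TAv'=0\qquad(A\in\S,\ v'\in\Omega).\end{equation}
In particular, $u^TA=0$ implies $\tilde u^TA=0$.

Since $\dim u^T\S>d$, there is $A_0\in\S$ such that $u^TA_0\neq0$ and the hyperplane $\ker(u^TA_0)$ meets $\Omega$. The same holds for all $A\in\S$ near $A_0$. For these $A$, (\ref{impl}) shows that $\tilde u^TA$ vanishes on $\ker(u^TA)$, so the rows $u^TA$ and $\tilde u^TA$ are $\K$-dependent. Dependence is a polynomial condition, so it holds for all $A\in\S$. Thus $\tilde u^TA=\mu(A)u^TA$, with a unique $\mu(A)\in\K$ whenever $u^TA\ne0$.

If $u^TA_1$ and $u^TA_2$ are $\K$-independent, then $\mu(A_1)=\mu(A_1+A_2)=\mu(A_2)$. If they are nonzero and dependent, we compare both with a third row independent of them, which exists because $\dim u^T\S>d$. So $\mu$ is constant, and $\tilde u=\mu u$ by (\ref{nondeg}). \eop

\subsection{Identification of the structure}

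\begin{proposition}\label{prim}
Under the standing assumption, either $\S$ is equivalent to $\sksym$, or $\K=\C$ and $\S$ is equivalent to $\herm$.
\end{proposition}

\pf We first find a nonsingular $\Phi$ such that $\Phi^T\S$ is contained in $\skherm$ or in $\sksym$. We then show that the inclusion is an equality.

\vskip 1ex
{\em Case 1: $\dim\Pi(a,a')>d$ somewhere on $\F^2$.} Then this holds generically, so $\K=\C$ and Lemma~\ref{two}(iii) holds generically. Fix a generic $a'=(u',v')$.

We have $\{u',v'\}\ne0$. Otherwise $(iu',v')$ would also be null, and Lemma~\ref{two} applied to it and a generic $a$ would make $i\gamma$, as well as $\gamma$, a nonzero real multiple of $\bar\beta$.

Consider the complex-linear maps $F(u):=\{u,v'\}$ on $\C^m$ and $G(v):=\{u',v\}$ on $\C^n$. By (\ref{unique}) and its transposed version, their kernels lie in $\C u'$ and $\C v'$. As $\{u',v'\}\neq0$, both maps are injective. For generic $(u,v)\in\F$ we have $\overline{G(v)}=cF(u)$ with $c=c(u,v)$ real and nonzero. By Lemma~\ref{span}, the range of $F$ is the conjugate of the range of $G$. So $m=n$, and
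$$\Phi\bar v:=F^{-1}\big(\overline{G(v)}\big)$$
defines a nonsingular matrix $\Phi$. Since $\Phi\bar v=cu$, Lemma~\ref{rigid} shows that $(\Phi\bar v,v)$ is null for all $v$ in a nonempty open set. Hence $\re v^H\Phi^TAv=0$ for all $v$ and all $A\in\S$. That is, $\Phi^T\S\subset\skherm$.

\vskip 1ex
{\em Case 2: $\dim\Pi(a,a')\le d$ on $\F^2$.} We claim that, for all $a,a'\in\F$,
\begin{equation}\label{dep} \{u,v\}=0,\qquad\mbox{and}\qquad\{u,v'\},\ \{u',v\}\mbox{ are $\K$-dependent}.\end{equation}
This is immediate for $\K=\R$. For $\K=\C$, both conditions are closed, so it suffices to take $(a,a')$ generic. Then $u$ and $u'$ are independent. The real-linear map
$$(x_1,x_2)\mapsto\re\{x_1u+x_2u',v\}$$
from $\C^2$ to $\Pi(a,a')$ has a kernel of dimension at least two. By (\ref{unique}), this kernel is $\C\times\{0\}$. So $\{u,v\}=0$ generically, and hence on all of $\F$. Applying this to the pairs in Lemma~\ref{move}(b) gives $y\beta+x(y)\gamma=0$ for small $y$, which proves (\ref{dep}).

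The rows in $u^T\S$ annihilate $v$. So generically $d<\dim u^T\S\le d(n-1)$, and therefore $n\ge3$.

Fix a generic $(u_0,v_0)\in\F$. Let $\F_0$ be the dense open subset of $\F$ on which $\{u,v_0\}$ and $\{u_0,v\}$ are nonzero. For $(u,v)\in\F_0$, by (\ref{dep}) there is a unique multiple $\hat u=\kappa u$ with
$$\{\hat u,v_0\}=-\{u_0,v\}.$$
The scalar $\kappa$ is nonzero and continuous on $\F_0$. We show that
\begin{equation}\label{anti} \{\hat u,v'\}=-\{\hat u',v\}\qquad\mbox{for all }a,a'\in\F_0.\end{equation}

By continuity we may take $(a,a')$ generic. Since $n\geq3$, the vectors $v_0,v,v'$ are then independent. By the transposed version of (\ref{unique}), the kernel of $\{\hat u',\cdot\}$ is $\K v'$. So
$$\theta:=\{\hat u',v\}\qquad\mbox{and}\qquad\psi:=\{\hat u',v_0\}=-\{u_0,v'\}$$
are $\K$-independent. By (\ref{dep}), $\{\hat u,v'\}=\mu\theta$ for some $\mu\in\K$. The pair $(\hat u+yu_0,v+yv_0)$ satisfies $\{\hat u+yu_0,v+yv_0\}=0$ for every $y$. Thus $(u+\kappa^{-1}yu_0,v+yv_0)\in\F$ for small $y$. Applying (\ref{dep}) to this pair and $a'$, we find that $\mu\theta-y\psi$ and $\theta+y\psi$ are dependent. Hence $\mu=-1$, which proves (\ref{anti}).

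Choose $(u_j,v_j)\in\F_0$ such that $v_1,\dots,v_n$ is a basis, and define $\Phi\in\K^{m\times n}$ by $\Phi v_j:=\hat u_j$. Let $(u,v)\in\F_0$ and write $v=\sum_jy_jv_j$. By (\ref{anti}),
$$\{\hat u-\Phi v,v'\}=-\{\hat u',v\}+\sum_jy_j\{\hat u',v_j\}=0\qquad\mbox{for all }a'\in\F_0 .$$
So $\hat u=\Phi v$, by Lemma~\ref{span} and (\ref{nondeg}). In particular, $\Phi$ is onto. Now (\ref{anti}) says that $\Phi^TA$ is skew-symmetric for every $A\in\S$. If $\Phi v=0$, then $\Phi^TAv=-A^T\Phi v=0$. As $\Phi^T$ is injective, this gives $\S v=0$ and $v=0$. Thus $\Phi$ is nonsingular and $\Phi^T\S\subset\sksym$.

\vskip 1ex
{\em Equality.} Replacing $\S$ by $\Phi^T\S$, which also satisfies the standing assumption, we have $\S\subset\A$ with $\A=\skherm$ or $\A=\sksym$. Suppose that $\S\ne\A$. By (\ref{refl}), some null pair of $\S$ is not a null pair of $\A$. Such pairs form an open subset of $\cN$, so we may choose a sheet consisting of them. Let $(u,v)$ be a generic point of this sheet, and apply Lemma~\ref{rigid}.

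If $\A=\sksym$, then $(v,v)$ is null for $\S$, and (\ref{unique}) gives $u\in\K v$. So $(u,v)$ is null for $\A$, a contradiction.

If $\A=\skherm$, then $(\bar v,v)$ is null for $\S$, so $u=\mu\bar v$. The scalar $\mu$ is not real, because $(u,v)$ is not null for $\A$. For $A\in\S$, both $v^HAv$ and $\mu v^HAv$ have real part zero, so $v^HAv=0$. This holds for an open set of $v$, so $\S=0$, again a contradiction.

Hence $\S=\A$. Finally, $\skherm=i\,\herm$ is equivalent to $\herm$. \eop

\noindent{\bf Proof of Theorem~\ref{main}:} Sufficiency was proved in Section~3. For necessity we use induction on $m+n$. If $\dim\S\le d$ or $\min(m,n)\le1$, then $\S$ is basic. If $\S$ is reducible, we apply Lemma~\ref{split} and the induction hypothesis. The equivalences found for the two diagonal blocks combine into block diagonal transformations, and these leave the upper right block unconstrained. In the remaining case Proposition~\ref{prim} applies. \eop

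The triangular sum disappears under a hypothesis that can be stated directly in terms of $\S$.

\begin{corollary}\label{indec}
Let $\S\subset\K^{m\times n}$ be a structure with $m,n\ge2$ and $\dim\S>d$. Suppose that its matrices have no common nonzero left or right kernel vector, and that $\S$ contains no line $\K A$ with $A$ of rank one. Then the statements of Theorem~\ref{equiv} hold if and only if $\S$ is equivalent to $\sksym$ or, when $\K=\C$, to $\herm$.
\end{corollary}

\pf Sufficiency is contained in Theorem~\ref{main}. Conversely, bring $\S$ to the form (\ref{tri}) with basic $\S_j$, omitting blocks of size $0\times0$. The last hypothesis gives $m_in_j=0$ for $i<j$. A diagonal block with $n_j=0$ or $m_j=0$ would then produce a zero row or a zero column. So $k=1$, and $\S_1$ is of type (B3) or (B4). \eop

\noindent{\bf Conclusion.} We have determined all real-linear spaces of real or complex matrices for which the spectral-norm inverse least-squares problem reduces to its vector case (Theorem~\ref{main}). They are also the spaces that admit a strict elimination lemma with a test on single vectors (Theorem~\ref{equiv}). Apart from the small blocks (B1) and (B2), their only diagonal blocks are the Hermitian and the skew-symmetric matrices. For the Jordan and Lie algebras of a unitary orthosymmetric scalar product, the optimal residual is given by Theorem~\ref{formula}.

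\end{document}
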